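# How Many Mode-wise Random Projections Determine a Tensor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed tensor regression combines $L$ independent mode-wise projections, each with compression rate $r$. We ask what fraction of the tensor space they see together. If every mode is reduced to at most a third of its size, the fraction is exactly $\min\{Lr,1\}$, for every order, every size and every $L$. If every mode is reduced to at most half, the formula holds in the limit of large modes, and one half is the best possible constant.

## 1 Background

**Tensor regression.** Consider the model
$$y=\mu+\langle\mathcal B_0,\mathcal X\rangle+\sigma\varepsilon,\qquad \mathcal B_0,\mathcal X\in\mathbb R^{p_1\times\cdots\times p_N}.$$

**Compression.** Casarin, Craiu and Wang (2026) replace the covariate by a generalized tensor random projection,
$$\mathtt{GTRP}^{(\ell)}(\mathcal X)=\mathcal X\times_1H_1^{(\ell)}\cdots\times_NH_N^{(\ell)},\qquad H_m^{(\ell)}\in\mathbb R^{q_m\times p_m}.\tag{1}$$
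They fit one regression for each draw $\ell=1,\dots,L$ and combine the fits by Bayesian model averaging (BMA).

Form (1) covers all their projection types. Modes projected jointly count as one mode, and a preserved mode has $q_m=p_m$. Write $P=\prod_mp_m$, $Q=\prod_mq_m$ and $r=Q/P$.

## 2 Motivation

**Prediction.** For any prior and any weights, the coefficient tensor of the averaged predictive mean lies in
$$\mathcal S_L=\sum_{\ell=1}^L\operatorname{row}(H_1^{(\ell)})\otimes\cdots\otimes\operatorname{row}(H_N^{(\ell)}).$$

**Privacy.** Anyone who holds the matrices and the $L$ compressed copies of $\mathcal X$ learns exactly the orthogonal projection of $\mathcal X$ onto $\mathcal S_L$.

**The question.** What is $\dim\mathcal S_L$, and when is $\mathcal S_L$ the whole space? For unstructured Gaussian projections the dimension is $\min\{LQ,P\}$. A mode-wise projection has only $\sum_mp_mq_m$ parameters, and the count can fail. Three projections from $60\times60$ to $36\times36$ return 3888 numbers, yet they always miss at least 144 of the 3600 dimensions.

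## 3 Contributions

### Contribution 1/2: Dimension

**Earlier work**

- $\mathcal S_L$ is the column space of a partition-wise Khatri–Rao product, studied for two factors by De Lathauwer (2008).
- For $N=2$, the space $\mathcal S_L^\perp$ consists of the homomorphisms between two general quiver representations, so its dimension can be computed recursively (Schofield, 1992). This case is also tied to Horn's problem and to tight fusion frames (Belkale, 2006; Bownik et al., 2015). These descriptions are specific to two modes.
- For general $N$, the closest result I know is the stationarity lemma of Blomenhofer and Casarotti (2023), which builds on Nenashev (2017). It gives the expected dimension except within about $Q$ of $L=1/r$. At fixed rates, this window grows with the size of the tensor.

**This paper**

- The window is removed entirely, for every $N$, when the mode rates are at most $1/3$.
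- For large modes the sharp bound on the rates is $1/2$, even when the projections have different sizes.

The novelty lies in the case $N\ge3$.

### Contribution 2/2: Method

**Earlier work**

- Splitting one mode into a direct sum is a standard induction (Abo et al., 2009). On its own it incurs rounding losses.
- The differential Horace method divides one condition between two subproblems (Alexander and Hirschowitz, 2000).
- Spectral tetris builds frames by filling rows in turn and carrying the excess forward (Casazza et al., 2011).

**This paper**

- A cutting lemma, in the spirit of the last two ideas, passes any fraction of a slice from one layer of the tensor to another. The layers can then be treated separately, although they share the same projection matrices.

## 4 Dimension of an Ensemble of Projections

Let $d_L$ be the maximum of $\dim\mathcal S_L$ over all choices of the matrices. It is attained outside the zero set of a nonzero polynomial. It is therefore attained almost surely when the entries have a joint density. Let
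$$L^*=\min\{L:d_L=P\}.$$

**Theorem 1 (Exact dimension).** *Suppose that every mode satisfies $3q_m\le p_m$ or $q_m\mid p_m$, except possibly one mode, which satisfies $2q_m\le p_m$. Then*
$$d_L=\min\{LQ,P\}\quad\text{for every }L,\qquad\text{and so}\qquad L^*=\lceil1/r\rceil.$$

In the next result, projection $\ell$ may have its own sizes $q_m^\ell$.

**Theorem 2 (Large modes).** *Fix $N$ and $L$. Let $\min_mp_m\to\infty$ with $q_m^\ell/p_m\to\rho_m^\ell\in[0,1/2]$, and put $\Phi=\sum_\ell\prod_m\rho_m^\ell$.*

1. *$d_L/P\to\min\{\Phi,1\}$.*
2. *If $\Phi>1$, then eventually $d_L=P$.*
3. *If $\Phi<1$ and all $\rho_m^\ell\in(0,1/2)$, then eventually $d_L=\sum_\ell\prod_mq_m^\ell$.*

Weaker compression behaves differently. From here on the projections again have equal sizes.

**Proposition 3 (Weak compression).** *Let $N\ge2$ and $q_m<p_m$ for all $m$.*

1. *$L^*\ge N+1$.*
2. *If $q_m>p_m/2$ for all $m$, then $d_2=2Q-\prod_m(2q_m-p_m)<\min\{2Q,P\}$.*
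3. *$L^*\le\lceil Kp_N/q_N\rceil$, where $K$ is the value of $L^*$ for the first $N-1$ modes.*

Part 2 shows that $1/2$ cannot be increased in Theorem 2, for any $N\ge2$. Part 3 is the familiar recursion for covering a torus by boxes (see McEliece and Taylor, 1973).

*Special case.* If $1<p_m/q_m\le1+1/N$ for all $m$, parts 1 and 3 give $L^*=N+1$, whereas $\lceil1/r\rceil\le3$.

## 5 Model Averaging

For a new covariate with mean zero and identity covariance, define
$$b_L=\min_{\mathcal C\in\mathcal S_L}E_{\mathcal X}\langle\mathcal B_0-\mathcal C,\mathcal X\rangle^2.$$
At every sample size, $b_L$ is a lower bound on the excess squared prediction error of BMA and of stacking.

**Corollary 4 (Approximation error).** *Let the projection entries be independent standard Gaussians. Under the assumptions of Theorem 1, every $\mathcal B_0$ satisfies*
$$E\,b_L=(1-Lr)_+\|\mathcal B_0\|^2.$$

This is also the value for tensor-wise projections. In this range the mode-wise structure costs nothing in expected approximation error.

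## 6 Numerical Illustration

The values below follow from the results above.

| Original size | Compressed size | $\lceil1/r\rceil$ | $L^*$ |
|---|---|---|---|
| $100\times100\times100$ | $30\times30\times30$ | 38 | 38 |
| $7\times22\times4$ | $3\times7\times2$ | 15 | 15 |
| $60\times60$ | $36\times36$ | 3 | 4 |
| ten modes of size 11 | ten modes of size 10 | 3 | 11 |

In the first row, the covering recursion gives only $L^*\le47$, and the stationarity lemma gives a bound of about 27,000. The second row has the covariate size of the financial application in Casarin et al. (2026). The third has the size and rate of their simulations, and is verified in Section E.

## 7 Guidelines for Implementation

1. **Number of projections.** Under Theorem 1, a joint fit with unrestricted coefficients on $\lceil1/r\rceil$ projections can represent every signal. BMA of separate fits need not attain this.
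2. **Privacy.** The same number of compressed copies, released with their matrices, determines every record.
3. **Mode rates.** Counting outputs can overstate what the ensemble sees once the rates exceed one half.

## 8 Conclusion

Under moderate compression, mode-wise projections of any order are jointly as informative as the dimension count allows. Three questions are left open.

- I conjecture that Theorem 1 holds whenever every compressed mode has rate at most $1/2$. When two or more rates lie strictly between $1/3$ and $1/2$, only the large-mode statement is proved here.
- The almost-sure statements do not cover the three-point entry distribution used by Casarin et al. The bound $\dim\mathcal S_L\le d_L$ does hold for it.
- Recovery from noisy copies would require bounds on singular values, which are not given here.

## A Proofs: Setup and Notation

Write $[k]=\{1,\dots,k\}$. Order the cells of $B=[q_1]\times\cdots\times[q_N]$ lexicographically, with the last coordinate most significant. A *piece* is a subset of $B$.

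Given a list of pieces, give piece $\ell$ its own matrices $Y_m^\ell\in\mathbb R^{p_m\times q_m}$. Each cell $c$ of that piece yields the vector
$$Y^\ell[c]=Y_1^\ell e_{c_1}\otimes\cdots\otimes Y_N^\ell e_{c_N}.$$
The *rank* of the list is the largest possible dimension of the span of all these vectors. It is attained wherever a suitable minor is nonzero, and it is the same over $\mathbb R$ and $\mathbb C$. In particular, $d_L$ is the rank of $L$ copies of $B$.

For $N\ge2$, put
$$B'=\prod_{m<N}[q_m],\qquad w=|B'|,\qquad W=\prod_{m<N}p_m.$$
The *slices* of a piece $S$ are the nonempty sets $\{c\in B':(c,i)\in S\}$. The tensor space is the direct sum of the *layers* $\mathbb R^W\otimes e_j$, $j\in[p_N]$.

## B The Cutting Lemma

Let $p_N\ge2$, and give layer $j$ the colour $(-1)^j$. Give every piece a colour $\pm1$, except for at most one *neutral* piece. A *schedule* treats each slice in one of two ways.

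- The slice is placed whole in a layer of its piece's colour. The neutral piece may use any layer.
- The slice is *split*, which is allowed only for coloured pieces. A nonempty initial segment, called a *guest*, goes to a layer of the opposite colour. The rest, possibly empty, goes to a layer of the piece's own colour.

A piece is *mobile* if one of its slices is split. We require the following of the nonempty sets received by each layer.

- **(S1)** They come from distinct pieces.
- **(S2)** At most one is a guest.
- **(S3)** Among the non-guests that come from mobile pieces, at most one differs from $B'$.

**Lemma 5.** *Suppose $p_m\ge2q_m$ for all $m<N$. If there is a neutral piece, suppose also that each $m<N$ has $q_m=1$ or $p_m\ge3q_m$. Given a schedule, let $R_j$ be the rank of the list of sets received by layer $j$, viewed as pieces of order $N-1$. Then the original list has rank at least $\sum_jR_j$.*

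*Proof.* **Step 1: a scaling.** Call a mode $m<N$ *active* if $q_m\ge2$. In an active mode, label $2q_m$ of the standard basis vectors as $e_i^+,e_i^-$ for $i\in[q_m]$. Let $E^0$ be the span of the others.

Put $M=\max_mq_m$. For $t>0$, let $D_m$ fix $E^0$ pointwise and satisfy
$$D_me_i^\pm=t^{\pm M^m(q_m+1-i)}e_i^\pm.$$
In the other modes $m<N$, let $D_m=I$. Put $D=\bigotimes_{m<N}D_m$.

Give each piece matrices $Z_m\in\mathbb R^{p_m\times q_m}$, $m<N$, that do not depend on $t$. They are arbitrary, apart from two restrictions in the active modes:

- for the neutral piece, the columns of $Z_m$ lie in $E^0$;
- for a mobile piece of colour $\chi$, the rows of $Z_m$ indexed by $e_1^\chi,\dots,e_{q_m}^\chi$ form the identity matrix.

The allowed choices form an affine space. Set $Y_m=D_m^\chi Z_m$ for a piece of colour $\chi$, and $Y_m=Z_m$ for the neutral piece.

Now apply $D^{-\chi}$ to every layer of colour $\chi$. This map is invertible, so it preserves dimensions. For $c\in B'$, the vector $Y[c]$ of a piece of colour $\chi$ becomes $Z[c]$ in layers of its own colour and $D^{2\chi}Z[c]$ in the others. For the neutral piece it is $Z[c]$ in every layer.

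For a mobile piece, as $t\to\infty$,
$$D^{2\chi}Z[c]=t^{\phi(c)}\bigl(\widehat Z[c]+o(1)\bigr),\qquad\phi(c)=2\sum_{m\text{ active}}M^m(q_m+1-c_m).\tag{2}$$
Here $\widehat Z_m=(e_1^\chi,\dots,e_{q_m}^\chi)$ in active modes, and $\widehat Z_m=Z_m$ otherwise. The function $\phi$ takes even values and is strictly decreasing along $B'$.

**Step 2: the last mode.** Each slice has its own column $u$ of its piece's matrix $Y_N$. For a slice placed whole in layer $j$, take $u=e_j$.

Suppose a slice is split, with its guest in layer $j'$ and the rest in layer $j$. Choose an odd integer $\tau$ such that, on this slice, $\phi(c)>\tau$ holds exactly for the guest cells. Take $u=e_j+t^{-\tau}e_{j'}$. By (2), cell $c$ yields
$$Z[c]\otimes e_j+t^{\phi(c)-\tau}\bigl(\widehat Z[c]+o(1)\bigr)\otimes e_{j'}.$$
For a non-guest cell this tends to $Z[c]\otimes e_j$. For a guest cell, after division by $t^{\phi(c)-\tau}$, it tends to $\widehat Z[c]\otimes e_{j'}$.

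Thus every limiting vector lies in its scheduled layer. Rank cannot increase in a limit. It remains to choose the $Z$'s so that the limiting vectors in each layer $j$ span a space of dimension $R_j$.

**Step 3: one layer.** Fix a layer $j$, of colour $\chi$. Let $\alpha$ be the piece supplying the exceptional set in (S3), $\beta$ the piece supplying the guest, and $\gamma$ the neutral piece. Omit any that are absent from this layer.

By (S1), we can choose matrices $X_m^\ell$ for the pieces in this layer that attain $R_j$. By the size assumptions, we may also require $(X_m^\alpha,X_m^\beta,X_m^\gamma)$ to have independent columns in every active mode. A change of basis in each such mode preserves the rank and gives
$$X_m^\alpha=(e_i^\chi)_i,\qquad X_m^\beta=(e_i^{-\chi})_i,\qquad\operatorname{col}(X_m^\gamma)\subset E^0.$$
The matrices of $\alpha$ and $\gamma$ are now allowed values of $Z$. Those of $\beta$ have the form of $\widehat Z$.

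By (S3), any other mobile piece in this layer contributes all of $B'$. Perturb its matrices, keeping the rank $R_j$, so that their $e^\chi$ rows form invertible matrices. Then multiply on the right by the inverses. This leaves the span contributed by the piece unchanged and makes its matrices allowed. The remaining pieces are unrestricted.

Hence some minor of order $R_j$ in layer $j$ is a nonzero polynomial on the affine space of allowed $Z$'s. The product of these polynomials over $j$ is nonzero, so one choice works for all layers. ∎

## C Proof of Theorem 1

**Step 1: reduction.** If $q_m\mid p_m$, take $Y_m^\ell=y^\ell\otimes I_{q_m}$. The problem then splits into $q_m$ copies of the problem in which this mode has sizes $(p_m/q_m,1)$. Modes of sizes $(1,1)$ can be deleted, and if none remains the result is trivial.

Putting the exceptional mode last, we may assume:

- $p_m\ge2q_m$ for all $m$;
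- for $m<N$, either $q_m=1$ or $p_m\ge3q_m$;
- either $q_N=1$ or $p_N>2q_N$.

The first $N-1$ modes inherit these conditions. We prove the following by induction on $N$.

> **Claim.** A list of initial segments of $B$ with total size $P$, all but at most two of them equal to $B$, has rank $P$.

The theorem follows by taking $\lfloor P/Q\rfloor$ copies of $B$ and one segment of size $P\bmod Q$.

For $N=1$ the vectors are unrestricted, so the Claim holds. Let $N\ge2$, and write $p=p_N$ and $q=q_N$. Adding empty pieces if necessary, let pieces 1 and 2 have sizes $s_1$ and $s_2$, and let the other $F$ pieces equal $B$. Every slice equals $B'$, except possibly one short slice in each of pieces 1 and 2. These short slices are initial segments of $B'$.

**Step 2: slots.** Represent layer $j$ by the interval $[(j-1)W,jW)$. Put $y=s_1\bmod w$. Divide $[y,pW)$ into consecutive *slots* of length $w$, the last possibly shorter. Since $pW=s_1+s_2+Fqw$, the number of slots is
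$$\lfloor s_1/w\rfloor+\lceil s_2/w\rceil+Fq.$$
A slot belongs to the layer in which it starts. Each layer has $a$ or $a+1$ slots, where $a=\lfloor W/w\rfloor\ge2$. Each colour has at least $q$ layers, and hence at least $2q$ slots.

**Step 3: colours.** Give piece 1 the colour $+1$ and a quota of $\lfloor s_1/w\rfloor$ slots of that colour. Give piece 2 the colour $(-1)^p$ and a quota of $\lceil s_2/w\rceil$ slots of that colour. Both quotas are at most $q$, so there are enough slots.

Divide the remaining $Fq$ slots into quotas of $q$, exhausting one colour first. At most one piece draws on both colours. That piece is neutral, and each of the others takes the colour of its quota.

**Step 4: assigning slots.** For each colour, order its layers by decreasing number of slots, except that layer $p$ is put first in its colour. List the slots of the colour by cycling through its layers, taking one slot at each visit and skipping exhausted layers.

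In the colour not containing layer $p$, two slots of one layer are $\lfloor p/2\rfloor\ge q$ positions apart. In the other colour they are at least $\lceil p/2\rceil-1$ apart, which is at least $q$ when $p>2q$. Hence any run of at most $q$ consecutive slots lies in distinct layers. This is also trivially true when $q=1$.

Cut the two lists into runs according to the quotas, with piece 2 first in its list. Each piece then has at most one slot in any layer. Piece 2, if nonempty, has a slot in layer $p$.

Every layer has at least two slots. We can therefore permute the owners within layers so that no layer's last slot belongs to the neutral piece, and so that the last slot of layer $p$ belongs to piece 2 if that piece is nonempty.

**Step 5: the schedule.** Match each piece's slices to its slots, apart from the short slice of piece 1. The short slice of piece 2, if present, takes the final slot, which has the same size.

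If the last slot of a layer $j<p$ extends beyond $jW$ by $g>0$, split its slice. Send the first $g$ cells to layer $j+1$ and keep the rest in layer $j$. Place every other matched slice whole in the layer of its slot. Send the short slice of piece 1, if present, entirely to layer 1 as a guest. This is allowed because layer 1 has colour $-1$.

Each layer receives at most one guest. That guest's piece has the opposite colour, so it owns no slot in the layer. Among the other sets, only the one from the last slot can differ from $B'$. Thus (S1)–(S3) hold.

Each layer receives exactly $W$ cells. At most two of its sets differ from $B'$, and each of these is an initial or a final segment. Reversing the columns of all of a piece's matrices turns a final segment into an initial one.

By induction, $R_j=W$ for every $j$. Lemma 5 gives rank $pW=P$. ∎

## D Proof of Theorem 2

Write $h(p;q)$ for $d_L$ with sizes $p=(p_m)$ and $q=(q_m^\ell)$, where $0\le q_m^\ell\le p_m$. Two properties are immediate.

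- Increasing one $q_m^\ell$ by 1 increases $h$ by an amount between $0$ and $P/p_m$.
- With the other modes fixed, $h$ is superadditive in $(p_m,q_m^1,\dots,q_m^L)$. To see this, use block diagonal matrices in mode $m$.

**Step 1: the limit exists.** Define
$$f(\rho)=\sup_{p,q}\Bigl\{\frac{h(p;q)}P-\sum_{\ell,m}\Bigl|\frac{q_m^\ell}{p_m}-\rho_m^\ell\Bigr|\Bigr\}.$$
Along any sequence as in the theorem, $\limsup h/P\le f(\rho)$ by definition.

Conversely, fix sizes $(\bar p;\bar q)$ and put $k_m=\lfloor p_m/\bar p_m\rfloor$. The two properties give
$$h(p;q)\ge h(\bar p;\bar q)\prod_mk_m-P\sum_{\ell,m}\frac{|q_m^\ell-k_m\bar q_m^\ell|}{p_m}.$$
Divide by $P$, pass to the limit, and take the supremum over $(\bar p;\bar q)$. This shows that $h/P\to f(\rho)$.

It follows that $f$ is nondecreasing and that $f\le\min\{\Phi,1\}$. By superadditivity, $f$ is concave in $(\rho_m^1,\dots,\rho_m^L)$ for each fixed $m$.

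We prove $f=\min\{\Phi,1\}$ by induction on $N$, for all $L$ at once. The case $N=1$ is clear. For $N\ge2$ it suffices to treat $\Phi=1$. If $\Phi>1$, decrease the rates. If $\Phi<1$, append projections until $\Phi=1$, noting that each raises $f$ by at most the product of its rates.

**Step 2: extreme rates.** Fix the rates in all modes except $m$. The equation $\Phi=1$ is then linear and defines a polytope in $[0,1/2]^L$. Each vertex has at most one coordinate outside $\{0,1/2\}$. By concavity, we can move to a vertex without increasing $f$.

Do this for $m=1,\dots,N$ in turn, and discard the projections that have a zero rate. Each mode now has at most one rate different from $1/2$. It suffices to prove $f=1$ at such a point.

Call a projection *regular* if all its rates equal $1/2$, and put $A=2^{N-1}$. At most $N$ projections are not regular, and each contributes less than $2^{-N}$ to $\Phi$. The number of regular projections therefore exceeds $2^N-N\ge A$.

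Give $A$ regular projections the colour $+1$, and call one of them $\beta$. Give all other projections the colour $-1$. One of these is regular; call it $\alpha$.

Define the *weight* of projection $\ell$ to be $A\prod_{m<N}\rho_m^\ell\le1$. At most one projection has a last rate $\theta\ne1/2$. Call it $\delta$, and let $v$ be its weight. If there is none, put $v=\theta=0$. Let $\kappa$ be the total weight of the projections of colour $-1$ other than $\delta$. The equation $\Phi=1$ becomes
$$\kappa+2\theta v=A.\tag{3}$$

**Step 3: a schedule with no neutral piece.** Fix $k\ge1$ and let $b\to\infty$. Take $p_N=2k$ and $p_m=2b$ for $m<N$, and let $B=[b]^{N-1}\times[k]$.

Represent projection $\ell$ by a box in $B$ with sides $\lfloor2b\rho_m^\ell\rfloor$ for $m<N$. Its last side is $k$, except that $\delta$ has last side $\lceil2\theta k\rceil$.

Assign one slice of each piece other than $\delta$ to every layer of its colour. Assign a slice of $\delta$ to layer $2i-1$ exactly when
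$$\eta_i:=\lceil2\theta i\rceil-\lceil2\theta(i-1)\rceil=1.$$
Put $\xi_i=v(\lceil2\theta i\rceil-2\theta i)\in[0,1)$, so that $\xi_0=0$.

From the slice of $\alpha$ in layer $2i-1$, send the cells with $c_{N-1}\le\lfloor b\xi_i\rfloor$, if any, to layer $2i$. For $i<k$, send the same cells of the slice of $\beta$ in layer $2i$ to layer $2i+1$. These sets are initial segments, and (S1)–(S3) hold.

Every set received by a layer is a product set whose rates are at most $1/2$. In units of $W/A$, the total size received by layer $2i-1$ tends to
$$\xi_{i-1}+\kappa+v\eta_i-\xi_i=\kappa+2\theta v=A,$$
by (3). For layer $2i$ the limit is $A$ if $i<k$, and $A+\xi_k$ if $i=k$.

By induction, every layer has $R_j=(1-o(1))W$. There is no neutral piece, so Lemma 5 applies with $p_m=2q_m$ and gives $h/P\to1$.

The last rate of $\delta$ is within $1/(2k)$ of $\theta$, and all other rates converge to their targets. The definition of $f$ now gives $f(\rho)\ge1-1/(2k)$. Letting $k\to\infty$ proves part 1.

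**Step 4: exactness away from $\Phi=1$.** We use a standard degeneration to coordinate subspaces.

**Lemma 6.** *Let $0\le k_m<n_m$, and let $K\subset\bigotimes_m\mathbb C^{n_m}$ be a subspace with $\dim K<\prod_m(k_m+1)$. Then there are subspaces $V_m\subset\mathbb C^{n_m}$ of codimension $k_m$ with $K\cap\bigotimes_mV_m=0$.*

*Proof.* The counterexamples of a given dimension form a closed subset of a Grassmannian, invariant under $\prod_mGL_{n_m}$. Suppose this set is nonempty.

A connected solvable algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). So some counterexample $K$ is invariant under the invertible upper triangular matrices in every mode.

Invariance under diagonal matrices forces $K$ to be spanned by coordinate tensors. Triangular invariance then makes its set of cells closed under decreasing any coordinate. Since $K$ meets $\bigotimes_m\operatorname{span}\{e_i:i>k_m\}$ nontrivially, it contains a cell with $c_m>k_m$ for all $m$. Hence $\dim K\ge\prod_m(k_m+1)$, a contradiction. ∎

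For part 2, choose $\epsilon>0$ with $\Phi\ge(1+\epsilon)^N$, and put $k_m=\lfloor\epsilon p_m\rfloor$. By part 1, generic projections with matrices of size $q_m^\ell\times(p_m+k_m)$ have a common kernel of dimension $o(P)$. This is eventually less than $\epsilon^NP\le\prod_m(k_m+1)$.

Lemma 6 gives spaces $V_m$ of dimension $p_m$ such that the projections are jointly injective on $\bigotimes_mV_m$. Restricting the matrices to these spaces shows that $h(p;q)=P$.

For part 3, replace each $q_m^\ell$ by $q_m^\ell+k_m$, where $k_m=\lfloor\epsilon p_m\rfloor$. Take $\epsilon$ small enough that the limiting rates stay below $1/2$ and $\Phi$ stays below 1. By part 1, the generic map
$$\bigoplus_\ell\bigotimes_m\mathbb C^{q_m^\ell+k_m}\longrightarrow\bigotimes_m\mathbb C^{p_m}$$
has a kernel $K$ of dimension $o(P)$.

Apply Lemma 6 to the projection of $K$ onto each summand. This gives spaces $V_m^\ell$ of dimension $q_m^\ell$ with $K\cap\bigoplus_\ell\bigotimes_mV_m^\ell=0$. The restricted map is injective, which proves part 3. ∎

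## E Proofs of the Remaining Statements

**Proposition 3.** For part 1, choose a nonzero $z_m\in\ker H_m^{(m)}$ for each $m$. The first $N$ projections all annihilate $z_1\otimes\cdots\otimes z_N$.

For part 2, the intersection of two product spaces is the tensor product of the intersections of their factors. Its generic dimension is $\prod_m(2q_m-p_m)>0$. This gives the formula, and $d_2<P$ by part 1.

For part 3, put $L=\lceil Kp_N/q_N\rceil$. Assign to layer $j$ the indices $(j-1)K+1,\dots,jK$ modulo $L$. These are distinct, and each index is used at most $q_N$ times in total. Let the rows of $H_N^{(\ell)}$ include $e_j$ for every layer $j$ assigned to $\ell$. With generic matrices in the other modes, any $K$ projections span $\mathbb R^W$. Hence every layer lies in $\mathcal S_L$. ∎

**The $60\times60$ example.** Three generic 36-dimensional subspaces of $\mathbb R^{60}$ meet pairwise in dimension 12 and have zero common intersection. The three product spaces therefore meet pairwise in dimension 144 and have zero common intersection.

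The third product space thus meets the sum of the first two in dimension at least 288. So
$$d_3\le3\cdot1296-144-288=3456<3600.$$
Proposition 3 gives $L^*\le\lceil2\cdot60/36\rceil=4$, and hence $L^*=4$.

**Corollary 4.** Let $\Pi$ be the orthogonal projector onto $\mathcal S_L$. Then $b_L=\langle\mathcal B_0,(I-\Pi)\mathcal B_0\rangle$.

The law of $\mathcal S_L$ is invariant under sign changes and permutations of the coordinates in each mode. Sign changes force $E\Pi$ to be diagonal, and permutations force its diagonal entries to be equal. Taking traces gives $E\Pi=(d_L/P)I$, and Theorem 1 completes the proof. ∎
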